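# Sharp limits on the effect of delayed excitatory feedback on the first passage time of a spiking neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a neuron that sums Poisson input impulses, each decaying by a non-negative, non-increasing law, and that needs at least $n\ge2$ impulses to fire. Its output returns to its input through an excitatory line with delay $\Delta$, which holds one impulse at a time. For $n=2$ and short delays, Shchur and Vidybida found the stationary interspike interval (ISI) distribution and showed that it contains a $\delta$-function. We determine how large the effect of feedback can be over all such decay laws, all delays and all input intensities.

The largest weight of the $\delta$-function is found exactly for every $n$. The overall maximum is $0.3000\ldots$, attained at threshold 2. The largest relative change of each ISI moment has order $n^{-1/2}$. The largest change of the ISI distribution function has order $n^{-1/2}$ for short delays, but order $n^{-1/3}$ for unrestricted ones. The latter order is attained when the decay law is a sum of two exponentials.

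**Keywords.** spiking neuron; Poisson stochastic process; delayed feedback; first passage time; interspike interval statistics; extremal problem

## 1. Introduction

Spike trains are often modeled by Poisson processes, although some cortical neurons fire much more regularly than such a model allows [1]. One possible source of temporal structure is feedback. Its simplest form is an autapse, through which a neuron receives its own spikes after a delay [2].

Several exact results describe this situation. Vidybida [3] obtained the ISI probability density function (PDF) for the binding neuron with threshold 2 and delayed excitatory feedback. He also treated instantaneous feedback for general neuronal models [4], and proved that delayed feedback makes the ISI sequence non-Markov [5]. Fast inhibitory feedback was solved for Poisson input in [6] and for renewal input in [7].

The work closest to ours is that of Shchur and Vidybida [8]. They consider any decay law, provided that the threshold is 2 and the delay is shorter than the time $T_2$ within which two impulses trigger a spike. They express the PDF $p(t)$ and its moments through those of the neuron without feedback. For input intensity $\lambda$, their PDF contains a $\delta$-function at $t=\Delta$ with weight

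$$\frac{4\lambda\Delta\, e^{-\lambda\Delta}}{3+2\lambda\Delta+e^{-2\lambda\Delta}}.$$

They take this as evidence against a Poisson description of the output.

Our purpose is to find how much stronger the effect of feedback can become when the restrictions on threshold and delay are removed. To our knowledge, no sharp bounds uniform in the decay law and the delay have been published. We obtain three.

First, the $\delta$-function cannot be strengthened. No threshold, delay or decay law in the class gives a larger weight than the maximum of the expression above. Theorem 1 gives the exact maximum for each threshold $n$, with all cases of equality.

Second, feedback shortens the mean ISI $W_1^0$ by at most $C\sqrt{W_1^0/\lambda}$, and this order is attained. For instantaneous feedback the shortening is always $1/\lambda$ [4]. Theorem 2 gives the corresponding result for every moment.

Third, the ISI distribution function changes by at most $Cn^{-1/3}$, and a neuron with two relaxation times attains this order (Theorem 3). At high thresholds this exceeds, by an unbounded factor, any change obtainable with instantaneous feedback or a short delay.

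## 2. Methods

### 2.1. Class of neuronal models

We use the class of [6, 8], with the non-negativity of the decay law made explicit.

- **Cond1:** The input is a Poisson stream of intensity $\lambda$, and all impulses have height $h>0$.
- **Cond2:** Impulses received at times $t_i$ since the last spike produce the voltage
$$V(t)=h\sum_{t_i\le t}y(t-t_i).\tag{1}$$
- **Cond3:** The decay law $y:[0,\infty)\to[0,1]$ is continuous and non-increasing, with $y(0)=1$.
- **Cond4:** The neuron fires as soon as $V(t)>V_0$, and all stored excitation is then erased.
- **Cond5:** The neuron has threshold $n\ge2$, meaning that
$$(n-1)h\le V_0<nh.\tag{2}$$

The leaky integrate-and-fire neuron and the perfect integrator ($y\equiv1$) belong to this class. As in [6], put

$$T_n=\sup\{u:\ h+(n-1)h\,y(u)>V_0\}\in(0,\infty].\tag{3}$$

Any $n$ impulses spanning less than $T_n$ trigger a spike. We call a delay *short* if $\Delta\le T_n$.

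### 2.2. Type of feedback

- **Prop1:** The delay $\Delta>0$ is arbitrary.
- **Prop2:** A spike enters the line if and only if the line is empty. An impulse that has just reached the neuron no longer occupies the line.
- **Prop3:** The returning impulse acts exactly like an input impulse.

This is the line of [8] without the restriction on $\Delta$.

### 2.3. Notation and elementary facts

The stationary ISI distribution with feedback has distribution function $F$ and moments $W_k$. Without feedback we write $F^0$ and $W_k^0$, and $p^0$ for the PDF. The letters $c,C$ denote positive absolute constants, and $c_k,C_k$ depend only on $k$. Their values may change from line to line.

Theorems are stated in physical units. In lemmas and proofs we rescale so that $\lambda=h=1$, and we write $\theta=V_0/h$. There $V(t)$ means the sum (1) over the Poisson input in $(0,t]$, without resets or feedback. It has mean $\mu(t)=\int_0^t y$ and variance $\int_0^t y^2$. The number of input impulses in an interval $J$ is $N(J)$. We also put

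$$\pi_k(x)=e^{-x}\frac{x^k}{k!},\qquad Q_m(x)=\sum_{k\ge m}\pi_k(x)=\int_0^x\pi_{m-1}(u)\,du .$$

Call a finite set of impulse times *silent* if the sum (1) never exceeds the threshold. It suffices to check this at the impulse times. Hence a silent set remains silent if we delete impulses, translate it, or dilate it by a factor of at least 1.

Let $X$ be the first firing time of the neuron started from rest at time 0 without feedback. Let $X_s\le X$ be the first firing time when one additional impulse arrives at time $s$.

Disjoint intervals receive independent inputs, so $P(X>t+t')\le P(X>t)P(X>t')$. Thus $EX<\infty$, and Markov's inequality gives $P(X>2j\,EX)\le2^{-j}$. Since firing requires $n$ impulses, we obtain

$$W_1^0\ge n,\qquad (W_1^0)^k\le W_k^0\le C_k(W_1^0)^k.\tag{4}$$

We use the Mecke formula [9, Theorem 4.1]. For a Poisson process $\eta$ of unit intensity and a measurable $G\ge0$, it states that

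$$E\sum_{u\in\eta}G(u,\eta)=\int E\,G(u,\eta\cup\{u\})\,du .$$

It shows that $p^0(t)=P(X_t=t)$ is a density of $X$, and we always use this version. For a bounded interval $J\subset(0,\infty)$ and $\psi\ge0$ with $E\psi(X)^2<\infty$, it also gives

$$\int_J\big(E\psi(X_s)-E\psi(X)\big)\,ds=\operatorname{Cov}\big(\psi(X),N(J)\big).\tag{5}$$

Relations of this type between response and correlation are applied to neurons in [10].

## 3. Results

### 3.1. Stationary regime

At the beginning of each ISI the line holds an impulse with some time-to-live $s\in(0,\Delta]$. The ISI is then distributed as $X_s$. The next time-to-live is $s-X$ if $X<s$, and $\Delta$ otherwise. This is the Markov chain studied in [5–7].

The chain reaches $\Delta$ from every state and regenerates there. Let $S_j$ be the sum of $j$ independent copies of $X$, with $S_0=0$. One cycle visits the states $\Delta-S_j$ for which $S_j<\Delta$. Its mean length is

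$$U=1+\sum_{j\ge1}P(S_j\le\Delta)\le\frac1{1-F^0(\Delta)}.\tag{6}$$

The unique stationary distribution $f$ is the expected occupation measure of a cycle, divided by $U$. It has mass $1/U$ at $\Delta$ and a density elsewhere.

Introduce
$$I(s,t)=P(X_s\le t<X).$$
Then $F(t)-F^0(t)=\int I(s,t)\,f(ds)$, and therefore

$$\big(1-F^0(\Delta)\big)\,I(\Delta,t)\le F(t)-F^0(t)\le\sup_{0<s\le\Delta}I(s,t).\tag{7}$$

The time $X_s$ is either $s$ or the time of a Poisson impulse. So $F$ has no atom outside $t=\Delta$, and the weight of its $\delta$-function is

$$A=p^0(\Delta)/U.\tag{8}$$

### 3.2. Weight of the $\delta$-function

#### 3.2.1. Comparison with perfect integrators

A perfect integrator with threshold $m$ has ISI density $\pi_{m-1}$ and distribution function $Q_m$. We show that a single mixture of perfect integrators controls both the numerator and the denominator of (8). The level-by-level counting resembles Lubell's proof of Sperner's theorem [11].

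**Lemma 1.** *For each $t>0$ there is a probability distribution $(w_m)_{m\ge n}$ such that*

$$p^0(t)\le\sum_m w_m\pi_{m-1}(t),\qquad F^0(u)\ge\sum_m w_mQ_m(u)\quad(0<u\le t).\tag{9}$$

*It has $w_n=1$ if and only if $t\le T_n$.*

*Proof.* Let $q_k(u)$ be the probability that $k$ independent uniform points of $(0,u)$ are silent. It is non-increasing in $k$ and, by dilation, non-decreasing in $u$. It equals 1 for $k<n$. It vanishes for large $k$, because some $n$ of the points must then span less than $T_n$.

Put $w_m=q_{m-1}(t)-q_m(t)$. For $u\le t$,

$$F^0(u)=\sum_k\pi_k(u)\big(1-q_k(u)\big)\ge\sum_k\pi_k(u)\sum_{m\le k}w_m=\sum_m w_mQ_m(u).$$

Let $\tilde q_k$ be the probability that $k$ uniform points of $(0,t)$, together with the point $t$, are silent. Such a configuration can be generated by taking $k+1$ uniform points and dilating until the largest equals $t$. Hence $\tilde q_k\ge q_{k+1}(t)$, and

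$$p^0(t)=\sum_k\pi_k(t)\big(q_k(t)-\tilde q_k\big)\le\sum_m w_m\pi_{m-1}(t).$$

If $t\le T_n$, then $q_n(t)=0$. If $t>T_n$, then with positive probability the last of $n$ points comes more than $T_n$ after all the others, so $q_n(t)>0$. ∎

The sequence $\pi_k(t)$ is unimodal in $k$. With $\pi_{-1}=0$, Lemma 1 therefore gives

$$p^0(t)\le\max_k\pi_k(t)=\frac12\sum_{k\ge0}|\pi_k(t)-\pi_{k-1}(t)|=\frac{E|N(0,t]-t|}{2t}\le\frac1{2\sqrt t}.\tag{10}$$

#### 3.2.2. Two estimates for Poisson probabilities

The cycle length $U$ is not linear in the mixture. To control the resulting error, define for $m,n\ge2$

$$B_m=\max_{x>0}\frac{\pi_{m-1}(x)}{1+Q_m(x)},\qquad r_n=\sum_{j\ge2}(j-1)Q_{jn}(n-1).$$

The maximum is attained at some $x\le m-1$, since the numerator decreases beyond that point.

**Lemma 2.** *We have $B_{m+1}\le\dfrac{2m}{2m+1}B_m$ and $r_n<\dfrac1{4n+1}$.*

*Proof.* Put $k=m-1$ and $\gamma_k=\pi_k(k)$. Then $\gamma_{k+1}/\gamma_k=(1+1/k)^k/e$. The inequalities

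$$\frac1{k+1/2}\le\ln\Big(1+\frac1k\Big)\le\frac12\Big(\frac1k+\frac1{k+1}\Big)$$

show that $\gamma_k\sqrt k$ is non-decreasing and that $\gamma_{k+1}/\gamma_k\le e^{-1/(2m)}\le 2m/(2m+1)$.

For $v\ge0$, let $z_k(v)\in(0,1]$ solve $k(z-1-\ln z)=v$. It is non-decreasing in $k$. As $v$ varies, $x=kz_k(v)$ covers $(0,k]$, and

$$\pi_k(x)=\gamma_ke^{-v},\qquad Q_{k+1}(x)=\gamma_k\int_v^\infty e^{-u}\frac{z_k(u)}{1-z_k(u)}\,du .$$

Taylor's formula for $z-1-\ln z$ at $z=1$ gives, for $z=z_k(u)$,

$$\frac z{1-z}=\sqrt{\frac ku}\left(\int_0^1(1-r)\Big(\frac z{1-r+rz}\Big)^2dr\right)^{1/2}.$$

The last factor increases with $z$. So if we replace $k$ by $k+1$ at fixed $v$, the denominator $1+Q_{k+1}(x)$ does not decrease, while the numerator $\pi_k(x)$ is multiplied by $\gamma_{k+1}/\gamma_k$. Maximizing over $v$ proves the first claim.

For $i\ge2n$ we have $\pi_{i+1}(n-1)/\pi_i(n-1)\le\rho$, where $\rho=(n-1)/(2n)$. Here $\rho<1/2$ and $\rho^n\le2^{-n}/e<0.1$. Using also $(2n)!\ge\sqrt{4\pi n}\,(2n/e)^{2n}$, we get

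$$r_n\le2\pi_{2n}(n-1)\sum_{j\ge2}(j-1)(0.1)^{j-2}\le2.5\,\pi_{2n}(n-1)\le\frac{2.5\,(e/4)^n}{e\sqrt{4\pi n}}.$$

Thus $(4n+1)r_n\le1.2\sqrt n\,(e/4)^n$. The right side decreases for $n\ge2$ and is below $0.8$ at $n=2$. ∎

#### 3.2.3. The largest weight

Put $U_n(x)=1+\sum_{j\ge1}Q_{jn}(x)$.

**Theorem 1.** *Under Cond1–Cond5 and Prop1–Prop3, the stationary probability $A$ of an ISI equal to $\Delta$ satisfies*

$$A\le A_n:=\max_{x>0}\frac{\pi_{n-1}(x)}{U_n(x)}.\tag{11}$$

*Equality holds if and only if $\Delta\le T_n$ and $x=\lambda\Delta$ is a maximizer in (11). The numbers $A_n$ decrease strictly. With $\Phi$ the standard normal distribution function,*

$$A_2=\max_{x>0}\frac{4xe^{-x}}{3+2x+e^{-2x}}=0.3000\ldots,\qquad \lim_{n\to\infty}\sqrt n\,A_n=\max_u\frac{\Phi'(u)}{1+\Phi(u)}=0.276\ldots\tag{12}$$

*Proof.* Evaluating (11) at a maximizer for $B_n$ gives

$$B_n/(1+r_n)\le A_n\le B_n.$$

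By Lemma 2, $(1-r_n)/(1+r_n)>2n/(2n+1)$, and hence

$$B_m\le B_{n+1}<(1-r_n)A_n\qquad(m>n).\tag{13}$$

In particular, $A_{n+1}<A_n$.

Apply Lemma 1 with $t=\Delta$, and write

$$w=w_n,\qquad x=\min(\Delta,n-1),\qquad H=\sum_{m>n}w_m\big(1+Q_m(\Delta)\big)\ge1-w .$$

Since $F^0\ge wQ_n$ on $[0,\Delta]$, repeated convolution gives $P(S_j\le\Delta)\ge w^jQ_{jn}(x)$. Use this in (6) for $j\ge2$, and use (9) for $j=1$. Bernoulli's inequality $w^j\ge w-(j-1)(1-w)$ then yields

$$U\ge wU_n(x)+H-(1-w)r_n\ge wU_n(x)+(1-r_n)H.$$

On the other hand, $\pi_{n-1}(\Delta)\le\pi_{n-1}(x)\le A_nU_n(x)$. So (9) gives

$$p^0(\Delta)\le wA_nU_n(x)+B_{n+1}H.$$

By (8) and (13), $A\le A_n$. The inequality is strict unless $H=0$, that is, unless $\Delta\le T_n$.

If $\Delta\le T_n$, then $p^0=\pi_{n-1}$ on $(0,\Delta]$, so $A=\pi_{n-1}(\Delta)/U_n(\Delta)$. This settles the cases of equality.

Finally, $U_2(x)=1+E\lfloor N(0,x]/2\rfloor=(3+2x+e^{-2x})/4$. The limit in (12) follows from $A_n/B_n\to1$ and from the local and central limit theorems for the Poisson distribution. ∎

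Every neuron in the class attains its bound $A_n$ for suitable $\Delta$ and $\lambda$. For $n=2$ the maximizer is $\lambda\Delta\approx0.752$.

### 3.3. Effect of one additional impulse

#### 3.3.1. Upper bound

Identity (5) controls the effect of an impulse whose arrival time is spread over an interval. The feedback impulse arrives at a prescribed time. We pass from one case to the other by repeatedly doubling the interval, using the fact that a small translation of the input changes the firing time little. Benjamini, Kalai and Schramm [12] used translations to spread out influences in first-passage percolation.

**Lemma 3.** *Let $\phi:\mathbb R\to[0,\infty)$ be non-decreasing, and let $b>0$ and $L\ge1$. Suppose that $\|\phi(X)\|_4\le b$ and*

$$E\big[\phi(X+D)-\phi(X-1)\big]\le bD/L\qquad(1\le D\le L).\tag{14}$$

*Then $E\phi(X)-E\phi(X_s)\le15\,b/\sqrt L$ for every $s>0$.*

*Proof.* Extend the Poisson input to the whole line, with the neuron still receiving only the impulses at positive times. Let $X^D$ be the firing time for the input translated to the right by $D$. It has the same law as $X$. Also $X^D\le X+D$, because the translated input contains a translate of the set that caused firing. By the same argument, $X_{s+d}$ is stochastically at most $X_s+1$ for $0\le d\le1$.

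Put $\psi(u)=\phi(u-1)$ and

$$M(s,D)=\frac1D\int_s^{s+D}\big(E\psi(X)-E\psi(X_v)\big)\,dv .$$

For $v\in[s,s+1]$ we have $E\psi(X_v)\le E\phi(X_s)$. Together with (14) at $D=1$, this gives

$$E\phi(X)-E\phi(X_s)\le b/L+M(s,1).\tag{15}$$

Let $1\le D\le L$ and $\xi=N(s,s+D]-D$. By (5) and translation invariance,

$$M(s,D)=-\frac{E[\psi(X)\xi]}D,\qquad M(s+D,D)=-\frac{E[\psi(X^D)\xi]}D .$$

The average of these two numbers is $M(s,2D)$. Hence

$$M(s,D)-M(s,2D)=\frac{E[Y\xi]}{2D},\qquad Y=\psi(X^D)-\psi(X).$$

We have $EY=0$ and $Y\le\phi(X+D)-\phi(X-1)$, so $\|Y\|_1=2EY_+\le2bD/L$. Also $\|Y\|_4\le2b$. Interpolation gives

$$\|Y\|_{4/3}\le\|Y\|_1^{2/3}\|Y\|_4^{1/3}\le2b(D/L)^{2/3}.$$

Since $E\xi^4=3D^2+D\le4D^2$, Hölder's inequality yields

$$M(s,D)-M(s,2D)\le\frac{\sqrt2\,b}{\sqrt L}\Big(\frac DL\Big)^{1/6}.$$

Sum this over those $D\in\{1,2,4,\dots\}$ that are smaller than $L$. The total is at most $13b/\sqrt L$, because $\sqrt2/(1-2^{-1/6})<13$. For the first such $D$ with $D\ge L$, (5) and the Cauchy–Schwarz inequality give $M(s,D)\le b/\sqrt L$. Thus $M(s,1)\le14b/\sqrt L$, and (15) completes the proof. ∎

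#### 3.3.2. Lower bound

Both of our examples rest on the following criterion.

**Lemma 4.** *For each $K\ge1$ there are $c(K)>0$ and $\ell_0(K)$ with the following property. Suppose that $\ell_0(K)\le\ell\le t$ and*

$$F^0(t)\le\tfrac12,\qquad \mu(t)\ge\theta-K\sqrt\ell,\qquad \int_0^ty^2\le K\ell,\qquad \mu(\ell)\ge\ell/3 .$$

*Then $\int_{t-\ell}^tI(s,t)\,ds\ge c(K)\sqrt\ell$.*

*Proof.* Write $N=N(t-\ell,t]$ and $g(k)=P(X\le t\mid N=k)$. The function $g$ is non-decreasing. By (5), the integral equals $\operatorname{Cov}(g(N),N)$.

Let $k_0=\lceil\ell+(3K+6\sqrt{K+2})\sqrt\ell\,\rceil$, which is at most $2\ell$ for large $\ell$. Given $N=k_0$, the voltage $V(t)$ has variance at most $(K+2)\ell$ and mean

$$\mu(t)+(k_0-\ell)\frac{\mu(\ell)}\ell\ge\theta+2\sqrt{(K+2)\ell}.$$

By Chebyshev's inequality, $g(k_0)\ge3/4$.

Now split $N=\min(N,k_0)+(N-k_0)_+$. Two non-decreasing functions of $N$ have non-negative covariance, so

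$$\operatorname{Cov}(g(N),N)\ge E\big[(g(N)-F^0(t))(N-k_0)_+\big]\ge\tfrac14\sqrt\ell\;P\big(N\ge k_0+\sqrt\ell\big).$$

The last probability has a positive limit by the central limit theorem. ∎

To check the first hypothesis we need a maximal inequality. Suppose that $y(u)=P(R>u)$ for an auxiliary positive random variable $R$. Then, for $0\le\alpha\le\beta$,

$$E\sup_{\alpha\le u\le\beta}\big(V(u)-\mu(u)\big)^2\le16\min(\beta,\ \beta-\alpha+ER).\tag{16}$$

Indeed, $V(u)-\mu(u)$ is the average over $R$ of $\tilde N(u)-\tilde N((u-R)_+)$, where $\tilde N(u)=N(0,u]-u$. For fixed $R$, both arguments lie in $[(\alpha-R)_+,\beta]$. By Doob's inequality, the largest increment of $\tilde N$ in this interval has second moment at most 16 times the length of the interval. Jensen's inequality then gives (16).

### 3.4. Moments of PDF

**Theorem 2.** *Under Cond1–Cond5 and Prop1–Prop3, for every integer $k\ge1$,*

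$$0\le1-\frac{W_k}{W_k^0}\le\frac{C_k}{\sqrt{\lambda W_1^0}}\le\frac{C_k}{\sqrt n}.\tag{17}$$

*Conversely, for every $\lambda$ and all sufficiently large $n$, there are a neuron with threshold $n$ and a delay such that $1-W_k/W_k^0\ge c_k/\sqrt n$ for all $k\ge1$.*

*Proof.* Take $\phi(u)=u_+^k$ and $L=W_1^0$. For $1\le D\le L$,

$$\phi(X+D)-\phi(X-1)\le2kD\,(X+L)^{k-1}.$$

By (4), Lemma 3 applies with $b=C_kL^k$. Hence $0\le EX^k-EX_s^k\le C_kL^{k-1/2}$. Averaging over $f$ and using (4) again gives (17).

For the converse, take $\theta=n-\frac12$ and the linear decay law

$$y(u)=(1-u/\ell)_+,\qquad\text{where}\quad \ell/2+8\sqrt\ell=\theta .$$

Then $\ell\sim2n$. We have $\mu\le\ell/2$ everywhere, with equality from time $\ell$ on. By (16),

$$F^0(2\ell)\le\frac{32\ell}{64\ell}=\frac12 .$$

So Lemma 4 applies with $K=8$ to every $t\in[\ell,2\ell]$. Integrating its conclusion over these $t$, we find $\Delta\in(0,2\ell)$ with

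$$\int_\ell^{2\ell}I(\Delta,t)\,dt\ge c\sqrt\ell .$$

For this delay, (7) gives

$$W_k^0-W_k=\int_0^\infty kt^{k-1}\big(F(t)-F^0(t)\big)\,dt\ge c\,\ell^{k-1/2}.$$

It remains to bound $W_k^0$. The voltages $V(\ell),V(2\ell),\dots$ are independent compound Poisson variables, each with mean $\ell/2$ and variance $\ell/3$. By the central limit theorem, each exceeds $\theta$ with probability at least $c$ when $n$ is large. Therefore $W_1^0\le C\ell$, and $W_k^0\le C_k\ell^k$ by (4). ∎

### 3.5. Distribution function

Let $d=\sup_t|F(t)-F^0(t)|$ be the Kolmogorov distance between the ISI distributions with and without feedback.

**Theorem 3.** *Assume Cond1–Cond5 and Prop1–Prop3.*

*(a) For every delay, $d\le Cn^{-1/3}$.*

*(b) For $\Delta\le T_n$ we have $d\le Cn^{-1/2}$, and this order is attained.*

*(c) Let $n$ be sufficiently large, let $V_0=(n-\frac12)h$, and let*

$$y(u)=\big(1-n^{-1/3}\big)\exp\Big(-\frac{\lambda u}{n^{2/3}}\Big)+n^{-1/3}\exp\Big(-\frac{\lambda u}{2n^{4/3}}\Big).\tag{18}$$

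*Then $d\ge cn^{-1/3}$ for some delay of order $n^{4/3}/\lambda$.*

*Proof.* Since $d\le1$, we may assume $n\ge3$ in the upper bounds.

**(a)** We bound $I(s,t)$ in two ways. For $t\ge2$, take $\phi(u)=\mathbf 1_{\{u>t\}}$, $b=1$ and $L=\sqrt{t/2}\le t/2$. By (10), for $1\le D\le L$,

$$P(t-D<X\le t+1)\le\frac{D+1}{2\sqrt{t/2}}\le\frac DL .$$

Lemma 3 therefore gives

$$I(s,t)\le18\,t^{-1/4}\qquad(t\ge2).\tag{19}$$

Next we prove that, for all $t>0$,

$$I(s,t)\le\frac{16\sqrt t}n+8t\Big(\frac{\sqrt e}2\Big)^n.\tag{20}$$

Let $\sigma$ be the first input time at which $V>\theta-1$. The additional impulse contributes at most 1 to the voltage, so $X_s\le t$ implies $\sigma\le t$.

Since $2^v-1\le v$ on $[0,1]$, we have $E\,2^{V(u)}\le e^{\mu(u)}$. The Mecke formula and Markov's inequality give

$$P\big(\sigma\le t,\ \mu(\sigma)<n/2\big)\le\int_0^t\mathbf 1_{\{\mu(u)<n/2\}}\,P\big(V(u)>n-3\big)\,du\le8t\Big(\frac{\sqrt e}2\Big)^n.$$

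It remains to treat the event $\mathcal E=\{\sigma\le t<X,\ \mu(\sigma)\ge n/2\}$. As in the sprinkling method of percolation theory, add an independent Poisson stream of intensity $\nu=16/n$.

Condition on an original input in $\mathcal E$. The contribution of the added stream at time $\sigma$ has mean at least 8 and variance at most its mean. By Chebyshev's inequality it exceeds 1 with probability at least $1/2$. In that case the combined input in $(0,t]$ is not silent, although the original input is. With the weights from the proof of Lemma 1, and using (10), we obtain

$$\tfrac12P(\mathcal E)\le\sum_mw_m\big(Q_m(t+\nu t)-Q_m(t)\big)\le\frac{\nu t}{2\sqrt t}.$$

This proves (20). Use (20) for $t\le n^{4/3}$ and (19) for $t>n^{4/3}$. Since $\sqrt e<2$, part (a) follows from (7).

**(b)** Let $s\le\Delta\le T_n$. For $t\le4n$, the required bound on $I(s,t)$ follows from (20). If $s>2n$, then $T_n>2n$, and

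$$I(s,t)\le P(X>2n)=P\big(N(0,2n]<n\big)\le2/n.$$

There remains the case $s\le2n$, $t>4n$. If $4n<X_s\le t$, then moving the additional impulse to any $v\in[2n,4n]$ does not reduce its contribution at time $X_s$. Thus $X_v\le t$, and

$$I(s,t)\le I(s,4n)+\frac1{2n}\int_{2n}^{4n}I(v,t)\,dv\le Cn^{-1/2}.$$

Here we used (20) for the first term, and (5) with the Cauchy–Schwarz inequality for the second.

To see that this order is attained, note that $F\ge F^0$ and that $F^0$ is continuous. The jump of $F$ at $\Delta$ then gives $d\ge A$, and Theorem 1 applies.

**(c)** Put $\ell=n^{2/3}$ and $\varepsilon=n^{-1/3}$, so that $\varepsilon\ell=\sqrt\ell$ and $\varepsilon\ell^2=n$. Then

$$y(u)=(1-\varepsilon)e^{-u/\ell}+\varepsilon e^{-u/(2\ell^2)},\qquad \mu(u)=2n\big(1-e^{-u/(2\ell^2)}\big)+O(\ell).$$

Fix an absolute constant $K\ge5$ so large that

$$\frac{32}{(K/2)^2}+\sum_{j\ge0}\frac{32}{(K/2+j/3)^2}\le\frac12.\tag{21}$$

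Since $2(1-e^{-1/2})<1<2(1-e^{-1})$, for large $n$ there is $t\in[\ell^2,2\ell^2]$ with $\mu(t)=\theta-K\sqrt\ell$. Moreover,

$$\int_0^ty^2\le\ell+2\varepsilon^2t\le5\ell,\qquad \mu(\ell)\ge\ell/e\ge\ell/3.$$

We now check that $F^0(t)\le1/2$. Cover $[0,t]$ by the blocks

$$J_j=[t-(j+1)\ell,\ t-j\ell]\cap[0,t],\qquad j\ge0.$$

On $[0,t]$ we have $y\ge\varepsilon/3$. Hence

$$\theta-\mu(u)\ge(K+j/3)\sqrt\ell\qquad(u\in J_j).$$

Write $V-\mu=(1-\varepsilon)Z_1+\varepsilon Z_2$, where $Z_1$ and $Z_2$ are the centered voltages for the fast and the slow exponential. By (16),

$$E\sup_{J_j}Z_1^2\le32\ell,\qquad E\sup_{[0,t]}(\varepsilon Z_2)^2\le16\varepsilon^2t\le32\ell .$$

Firing by time $t$ requires either $|\varepsilon Z_2|>(K/2)\sqrt\ell$ somewhere on $[0,t]$, or $|Z_1|>(K/2+j/3)\sqrt\ell$ somewhere on some $J_j$. By Markov's inequality and (21), $F^0(t)\le1/2$.

Lemma 4 now provides $\Delta\in[t-\ell,t]$ with $I(\Delta,t)\ge c/\sqrt\ell=cn^{-1/3}$. Since $F^0(\Delta)\le1/2$, the lower bound in (7) completes the proof. ∎

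## 4. Conclusions and Discussion

We have found how far a one-impulse excitatory feedback line can alter the stationary ISI distribution of a Poisson-driven neuron in the class of Sec. 2.1.

For the $\delta$-function, the regime solved in [8] already contains the extreme case. At most a fraction $0.3000\ldots$ of all ISIs can equal the delay, and the best fraction falls as $0.276/\sqrt n$ at high thresholds. The series of equal ISIs illustrated in [8] are limited as well. By Lemma 1, an ISI equal to $\Delta$ is followed by another such ISI with probability at most $\pi_{n-1}(n-1)\le1/e$.

For the other two characteristics, delayed feedback can be much stronger than instantaneous feedback. By the relations of [4], instantaneous feedback shortens the mean ISI by $1/\lambda$, a fraction of at most $1/n$. It raises the distribution function by $p^0(t)/\lambda$, which is $O(n^{-1/2})$ by Lemma 1. With a delay, the sharp orders are $n^{-1/2}$ and $n^{-1/3}$, respectively.

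The exponent $1/3$ arises from the two time scales in (18). The slow component brings the voltage close to threshold at a time that is predictable to within about $n^{2/3}$ input intervals. The fast component keeps a suitably timed feedback impulse effective for that long. The voltage fluctuations are then only of order $n^{1/3}h$, so one impulse changes the firing probability by order $n^{-1/3}$.

The examples were chosen to be extremal, and we make no claim that their parameters are physiological. The constants in Theorems 2 and 3 have not been optimized. We have not determined the largest effect of feedback in total variation distance.
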